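# Deleting Observations Helps the Nuclear Norm: Exact Column Spaces from Incorrect Completions

Claude

*Autonomous unpublished manuscript*

## Abstract

Columns Selected Matrix Completion fills in some columns of a wide matrix by nuclear norm minimization and then recovers every column by least squares. The second stage needs only the column space produced by the first. We ask whether it can pay to make the first stage return an incorrect matrix, and show that it can. For Gaussian matrices of large rank $r$ and subexponential width, no selection or rescaling of whole columns succeeds with $(2-\varepsilon)r$ observed entries per column. Yet $r+2$ entries per column suffice, for ranks between a constant and a small power of the height, once observations are *deleted*. Most columns are cut down to two entries, which are kept with probability proportional to their squared product. The unweighted nuclear norm program then completes the submatrix incorrectly but finds its column space exactly, and least squares returns the whole matrix. A second deletion rule covers a deterministic class of column spaces and needs only $r+1$ entries per column, which is optimal.

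## 1 Introduction

Rating tables and other wide data matrices often have many columns and few known entries in each. For such data, the natural measure of sample complexity is the number of entries required per column.

Let $\mathbf M\in\mathbb R^{n\times n_2}$ have rank $r$ and be observed on a set $\Omega$. The standard convex approach to completing it is

$$
\text{minimize }\|\mathbf X\|_*\quad\text{subject to}\quad \mathcal R_\Omega(\mathbf X-\mathbf M)=0, \tag{1}
$$

where $\mathcal R_\Omega$ zeroes the entries outside $\Omega$. Krajewska and Niewiadomska-Szynkiewicz [1] reduce its cost with the Columns Selected Nuclear Norm (CSNN) algorithm. Stage I applies (1) to a column submatrix $\mathbf C$ and obtains $\hat{\mathbf C}$. Stage II regresses the observed part of every column of $\mathbf M$ on $\hat{\mathbf C}$.

Their analysis assumes $\hat{\mathbf C}=\mathbf C$, although Stage II only needs $\hat{\mathbf C}$ to have the right column space. This suggests a question:

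> Can CSNN succeed from fewer observations if some of them are hidden from Stage I?

Hiding entries never helps (1) recover a given matrix, because it enlarges the feasible set. We show that this monotonicity fails for the column space. Deletion can bring the number of entries required per column down to the information-theoretic minimum.

### 1.1 Notation and abbreviations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. Vectors and square matrices indexed by a subset of $[n]$ are padded with zeros when needed.

| Notation | Description |
|---|---|
| $\mathbf M=\mathbf A\mathbf B$ | factorization with $\mathbf A\in\mathbb R^{n\times r}$ |
| $a_i,\ b_j\in\mathbb R^r$ | rows of $\mathbf A$, columns of $\mathbf B$ |
| $U,\ \boldsymbol\Pi$ | column space of $\mathbf A$, orthogonal projection onto it |
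| $\mathbf A_S$ | rows of $\mathbf A$ indexed by $S$ |
| $\mathbf K,\ \mathbf K_S$ | $\mathbf A\mathbf A^T$, $\mathbf A_S\mathbf A_S^T$ |
| $\Omega_j$ | observed rows of column $j$ |
| w.o.p. | with probability $1-n^{-\omega(1)}$ |

### 1.2 Outline of the paper

Section 2 discusses earlier work. Section 3 gives the deletion rules and the three main theorems. Section 4 proves them, and Section 5 concludes.

## 2 Related work and contribution

### 2.1 Low-rank matrix completion

The recovery theory for (1) began with Candès and Recht [2] and Candès and Tao [3]. For an $n\times n$ matrix of incoherence $\mu$, Ding and Chen [4] showed that $O(\mu r\ln(2\mu r)\ln n)$ entries per column suffice. Yan et al. [5] and Hariri [6] recently obtained $O(\mu r\ln n)$, which is the optimal order for worst-case incoherent matrices.

For generic matrices, the information-theoretic requirement is smaller. Pimentel-Alarcón, Boston and Nowak [7] showed that suitable patterns with $r+1$ entries per column determine the matrix, while a column with at most $r$ entries places no constraint on a generic subspace. Some non-convex methods perform well empirically near the information limit [8]. The nuclear norm is not expected to reach that limit. Even for Gaussian linear measurements, its phase transition [9, 10] lies at about $2r$ measurements per column when $r\ll n\ll n_2$.

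### 2.2 Column selection and entry deletion

Column submatrices are completed in [1], and earlier in [11], to save computation. Rescaling is used in [12] to counter coherence. Trimming [13, 14] removes observations from over-represented rows or columns. Sampling entries by squared magnitude goes back to the sparsification method of Achlioptas and McSherry [15].

Outlier Pursuit [14, 16] recovers a column space exactly without recovering every column, using an additional penalty. We borrow its proof strategy of first optimizing over matrices with the correct column space.

One-sided completion [17, 18] and related spectral methods [19] estimate a column space approximately, from as few as two entries per column. Our second rule uses an estimate of this kind. The use of approximate information to steer a convex program toward an exact solution also appears in PhaseMax [20, 21], where it enters through the objective.

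### 2.3 Our contributions

1. We give a deletion rule under which the unmodified program (1) finds the exact column space from $r+2$ entries per column. The rule examines one column at a time and does not use the rank (Theorem 3.1).
2. We give a guided rule that attains the optimal value $r+1$ on a nearly square submatrix, for a deterministic class of factors $\mathbf A$ (Theorem 3.2).
3. We prove that selecting and rescaling whole columns cannot succeed with $(2-\varepsilon)r$ entries per column, even if the choice is made with full knowledge of $\mathbf M$ (Theorem 3.3).

We know of no earlier result in which deleting correct observations takes (1) below the $2r$ barrier.

## 3 CSNN with deleted observations

### 3.1 Method overview

Fix exponents $0<\beta<\gamma\le1$, and put $d=\lceil n^{1+\beta}\rceil$ and $N=\lceil n^{1+\gamma}\rceil$. Call the first $d$ columns *intact candidates* and the next $N$ columns *pair candidates*.

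**Stage 0: Delete.** Keep all observations in a set $J$ of intact candidates. In each pair candidate $j$, choose a uniformly random pair $P_j\subset\Omega_j$, with values $x_j=\mathbf A_{P_j}b_j$. Keep these two entries with probability $\varphi_{P_j}(x_j)$. Delete everything else, and discard the empty columns. Let $\Omega'$ be the remaining set of observations.

**Stage I: Fill.** Solve (1) on the remaining columns with $\Omega'$ in place of $\Omega$, obtaining $\hat{\mathbf C}$.

**Stage II: Regress.** Choose $\hat{\mathbf Z}$ minimizing $\|\mathcal R_\Omega(\mathbf M-\hat{\mathbf C}\mathbf Z)\|_F$, and return $\hat{\mathbf C}\hat{\mathbf Z}$.

The method *succeeds* if it returns $\mathbf M$ for every choice of minimizers. A deletion rule specifies $J$ and the functions $\varphi_P$. The **square rule** keeps every intact candidate and uses

$$
\varphi_P(u,v)=\min\{1,\ u^2v^2/\tau\}. \tag{2}
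$$

### 3.2 Theoretical results

In the first two theorems, the $b_j$ are standard Gaussian vectors and the $\Omega_j$ are uniformly random $k$-subsets of $[n]$. They are independent of one another and of $\mathbf A$. Asymptotic notation refers to $n\to\infty$.

**Theorem 3.1.** *Fix an integer $m\ge2$ and exponents satisfying*

$$
\beta+\frac{2(1+\beta)}{m+1}<\gamma\le1 .
$$

*For every sufficiently small fixed $c>0$, the following holds with $L=n^c$. Let $\mathbf A=\operatorname{diag}(s)\mathbf G$, where $\mathbf G$ is standard Gaussian and the $s_i\in[1,L^{1/3}]$ are arbitrary fixed numbers. Assume that*

1. *$1+18/c\le r\le L^{1/3}$;*
2. *$k\ge r+m$ and $n_2\ge d+N$.*

*Apply the square rule with $\tau=L^8$. Then, with probability $1-O(L^{-1/2})$, every Stage I minimizer has column space $U$ and the method succeeds.*

For example, $k=r+2$ is covered by $\beta=1/25$ and $\gamma=3/4$. For large fixed $m$, the exponent $\gamma$ can be arbitrarily small.

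The second theorem does not require $\mathbf A$ to be random or isotropic.

**Definition 3.1.** An $r$-subset $T\subset[n]$ is *good* if $\sigma_r(\mathbf A_T)\ge1/L$. The matrix $\mathbf A$ is *$L$-regular* if:

- $2\le r\le L$, and any $r$ rows are linearly independent;
- $|a_i|\le L$ for every $i$, and $\sigma_2(\mathbf A_P)\ge1/L$ for every pair $P$;
- at least half of the $r$-subsets are good.

**Theorem 3.2.** *Fix $\gamma\in(0,1]$ and put $\beta=\gamma/2$. For every sufficiently small fixed $c>0$, the following holds with $L=n^c$. Let $\mathbf A$ be $L$-regular, $k\ge r+1$ and $n_2\ge d+3N$. Apply the guided rule of Section 3.3. Then, w.o.p., every Stage I minimizer has column space $U$ and the method succeeds.*

Selecting and rescaling whole columns amounts to replacing $\mathbf M$ by $\mathbf M\mathbf D$ for a diagonal matrix $\mathbf D$. Zero entries of $\mathbf D$ correspond to discarded columns.

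**Theorem 3.3.** *For each $\varepsilon\in(0,1/2]$ there is $c>0$ with the following property. Suppose that $1/c\le r\le cn^{1/3}$ and $n_2\le e^{cr}$. Fix any $\mathbf B$ of rank $r$ and any $\Omega$ with at most $(2-\varepsilon)r$ entries in each column. Let $\mathbf A$ be standard Gaussian. With probability at least $1-e^{-cr}$, there is no diagonal $\mathbf D$ for which $\mathbf M\mathbf D$ has rank $r$ and is a minimum nuclear norm completion of its entries on $\Omega$.*

#### 3.2.1 Discussion

**Whole columns cannot suffice.** Theorem 3.3 rules out success of the entire two-stage method without deletion. If Stage I sees all observations of a column and fills it incorrectly, that incorrect column is itself a zero-residual fit in Stage II. If Stage I correctly returns a submatrix of rank below $r$, the output has rank below $r$.

**Sample complexity.** Take Gaussian factors with $r=\lceil\ln^2n\rceil$ and $n_2=n^2$. The factor $\mathbf A$ is regular with high probability (Section 4.2), so all three theorems apply.

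| Input to Stage I | Entries per column |
|---|---|
| Any selection and rescaling of whole columns | $(2-\varepsilon)r$ do not suffice |
| Square rule | $r+2$ suffice |
| Guided rule | $r+1$ suffice |

The last line is optimal, since $r$ entries per column are consistent with every $r$-dimensional subspace in general position. Theorems 3.1 and 3.2 also allow the incoherence to grow as a small power of $n$ without increasing $k$.

**Stage I really is incorrect.** In this example, with $k=r+1$ or $r+2$, the true submatrix is not a minimizer under the constraints $\Omega$. It is therefore not a minimizer under the smaller set $\Omega'$. Stage II repairs the errors using the deleted entries.

**Why squares help.** Suppose the rows have unit length. A pair $P$ kept without regard to its values contributes, on average, a multiple of $\mathbf K_P^{-1}$ to the Gram matrix of our dual certificate. Under the square rule, the contribution becomes a multiple of

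$$
\mathbf K_P^{-1}+2(\mathbf K_P-\mathbf I).
$$

The extra terms sum to $2(\mathbf A\mathbf A^T-\mathbf I)$, which lifts $U$ to the top of the spectrum. The intact columns then remove the sampling error exactly.

### 3.3 Implementation

The square rule needs only (2). The **guided rule** uses $r$, $L$ and two further batches of $N$ columns. Put $w=N/\binom n2$.

1. Choose a uniformly random observed pair $\{i,l\}$ in each column $j$ of the two batches. For $s=1,2$, form
$$
\hat{\mathbf K}_s=w^{-1}\sum_{j\text{ in batch }s}M_{ij}M_{lj}\,(e_ie_l^T+e_le_i^T).
$$
2. Let $\hat{\mathbf U},\hat{\boldsymbol\Lambda}$ contain the top $r$ eigenvectors and eigenvalues of $\hat{\mathbf K}_1$, and put $\boldsymbol\Psi=\hat{\mathbf U}\hat{\boldsymbol\Lambda}^{-1/2}$. Zero the rows of $\boldsymbol\Psi$ longer than $16L^4/n$ to obtain $\boldsymbol\Psi'$. Set $\tilde{\mathbf A}=\hat{\mathbf K}_2\boldsymbol\Psi'$ and $\tilde{\mathbf K}=\tilde{\mathbf A}\tilde{\mathbf A}^T$. Let $\tilde{\boldsymbol\Pi}$ project onto the column space of $\tilde{\mathbf A}$.
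3. With $t=1/(8L^5)$ and $P=\{i,l\}$, put
$$
\tilde{\mathbf H}_P=\begin{pmatrix}1&tn\tilde\Pi_{il}\\ tn\tilde\Pi_{il}&1\end{pmatrix},\qquad
\boldsymbol\Sigma_P=\frac{\tilde{\mathbf K}_P\tilde{\mathbf H}_P\tilde{\mathbf K}_P}{5L^2}.
$$
Let $\varphi_P$ be the density ratio of $\mathcal N(0,\boldsymbol\Sigma_P)$ to $\mathcal N(0,\tilde{\mathbf K}_P)$, divided by $20L^4$.
4. In each intact candidate, choose a uniformly random $(r+1)$-subset $S_j\subset\Omega_j$. Put $j$ in $J$ if $\sigma_r(\tilde{\mathbf A}_{S_j})\ge1/(2L)$.

Section 4.3 shows that, w.o.p., these steps are well defined and $\varphi_P\le1$.

## 4 Proofs and supporting theorems

We first prove a recovery criterion, Theorem 4.2, and then verify it for each rule. The lower bound is proved last.

In Sections 4.1–4.3, $u\lesssim v$ means $u\le L^Cv$ for all large $n$, and $\tilde O(v)$ denotes a quantity of norm $\lesssim v$. The constant $C$ may depend on the fixed exponents and on $m$, but **not on $c$**. Finitely many such constants occur. We choose $c$ last, so that every factor $L^C$ is dominated by the fixed powers of $n$ with which it is compared.

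**Theorem 4.1 (matrix Bernstein inequality, Tropp [22]).** *Let $\mathbf X_j$ be independent $p\times q$ matrices with $\|\mathbf X_j\|\le b$. Suppose that $\sum_j\mathbb E\mathbf X_j\mathbf X_j^T$ and $\sum_j\mathbb E\mathbf X_j^T\mathbf X_j$ have norm at most $v$. Then*

$$
\Pr\Big(\Big\|\sum_j(\mathbf X_j-\mathbb E\mathbf X_j)\Big\|\ge u\Big)\le(p+q)\exp\Big(\frac{-u^2}{2v+4bu/3}\Big).
$$

In dimensions polynomial in $n$, the deviation is therefore $\lesssim\sqrt v+b$ w.o.p. We apply this after multiplying each summand involving $b_j$ by $\mathbf 1\{|b_j|\le L\}$. Since $r\le L$, this changes no summand w.o.p. Our summands are bounded by polynomials in $n$ and $|b_j|$, so expectations change by $n^{-\omega(1)}$. We suppress this truncation below.

Averaging $\mathbf A_T^T\mathbf A_T$ over all $r$-subsets gives $(r/n)\mathbf A^T\mathbf A$. Every $L$-regular matrix thus satisfies

$$
\mathbf A^T\mathbf A\succeq \frac{n}{2L^3}\,\mathbf I. \tag{3}
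$$

### 4.1 A criterion for recovering the column space

**Lemma 4.1.** *Let $\mathbf Y$ be supported on $\Omega'$, and let $\mathbf Q\succ0$. Suppose that $\mathbf X=\mathbf A\mathbf Q\mathbf A^T\mathbf Y$ agrees with $\mathbf M$ on $\Omega'$, and that for some $\lambda$,*

$$
\mathbf Y\mathbf Y^T\mathbf A=\lambda\mathbf A,\qquad \lambda_{r+1}(\mathbf Y\mathbf Y^T)<\lambda .
$$

*Then every Stage I minimizer has its columns in $U$.*

*Proof.* The assumptions say that $\lambda$ is the largest eigenvalue of $\mathbf Y\mathbf Y^T$ and that its eigenspace is exactly $U$. Put $\mathbf W=\mathbf A\mathbf Q\mathbf A^T$. Then $\mathbf X\mathbf X^T=\lambda\mathbf W^2$, so

$$
\langle\mathbf Y,\mathbf X\rangle=\lambda\operatorname{tr}\mathbf W=\sqrt\lambda\,\|\mathbf X\|_* .
$$

Let $\hat{\mathbf C}=\sum_s\sigma_su_sv_s^T$ be the compact SVD of a minimizer. It agrees with $\mathbf X$ on the support of $\mathbf Y$, and $\mathbf X$ is feasible. Hence

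$$
\sum_s\sigma_s\,u_s^T\mathbf Yv_s=\langle\mathbf Y,\mathbf X\rangle\ge\sqrt\lambda\sum_s\sigma_s .
$$

This forces $|\mathbf Y^Tu_s|=\sqrt\lambda$, and so $u_s\in U$, for every $s$. ∎

Fix an integer $m\ge1$ with $k\ge r+m$. For each intact candidate, choose uniformly random nested subsets

$$
T_j\subset T_j\cup\{i_j\}\subseteq S_j
$$

of $\Omega_j$, of sizes $r$, $r+1$ and $r+m$. By Theorem 4.1, w.o.p.

$$
\text{each row belongs to }\lesssim n^\beta\text{ sets }S_j\text{ and to }\lesssim n^\gamma\text{ pairs }P_j. \tag{4}
$$

A vector $y$ with $q$ nonzero entries satisfies $yy^T\preceq q\operatorname{diag}(y_i^2)$. Thus, under (4), any matrix $\mathbf F$ whose $j$-th column is supported on $S_j$ satisfies

$$
\|\mathbf F\|^2\lesssim n^\beta\max_{i,j}F_{ij}^2. \tag{5}
$$

The next lemma shows that the intact columns can absorb any residual orthogonal to $U$. As in [2, 3], we invert a sampling operator by a Neumann series.

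**Lemma 4.2.** *Let $\mathbf A$ be $L$-regular, and let $\mathcal V=\{\mathbf R\in\mathbb R^{n\times r}:\mathbf A^T\mathbf R=0\}$. W.o.p., for every $\mathbf R\in\mathcal V$ there is a matrix $\boldsymbol\Delta=(\delta_1,\dots,\delta_d)$ such that*

$$
\mathbf A^T\boldsymbol\Delta=0,\qquad\sum_j\delta_jb_j^T=\mathbf R,\qquad\|\boldsymbol\Delta\|^2\lesssim n^{-\beta}\|\mathbf R\|_{2,\infty}^2 .
$$

*Each $\delta_j$ is supported on $S_j$ and vanishes unless $T_j$ is good.*

*Proof.* For a good set $T$, put $z_{T,i}=e_i-\mathbf A_T^{-T}a_i$, where the second term is supported on $T$. Then $\mathbf A^Tz_{T,i}=0$ and $|z_{T,i}|\lesssim1$. Also $z_{T,i}=0$ for $i\in T$. If $\mathbf R\in\mathcal V$ has rows $R_i$, it follows that

$$
\sum_{i\notin T}z_{T,i}R_i^T=\mathbf R-\mathbf A_T^{-T}\mathbf A^T\mathbf R=\mathbf R. \tag{6}
$$

Let $\pi\ge1/2$ be the fraction of good sets. Define

$$
\delta_j(\mathbf R)=\frac{n-r}{\pi d}\,\mathbf 1\{T_j\text{ good}\}\,\langle R_{i_j},b_j\rangle\,z_{T_j,i_j},
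\qquad
\mathcal S(\mathbf R)=\sum_j\delta_j(\mathbf R)\,b_j^T .
$$

The operator $\mathcal S$ takes values in $\mathcal V$. By (6), its expectation is the identity on $\mathcal V$.

As an operator on $\mathbb R^{n\times r}$, its $j$-th summand is a scalar $\lesssim n^{-\beta}$ times $z_{T_j,i_j}e_{i_j}^T\otimes b_jb_j^T$. A given row lies in $T_j\cup\{i_j\}$ with probability $(r+1)/n$. Both variance terms in Theorem 4.1 are therefore $\lesssim dn^{-2\beta}/n\lesssim n^{-\beta}$.

Consequently, w.o.p., $\mathcal E=\mathrm{Id}-\mathcal S$ has norm $\lesssim n^{-\beta/2}$ on $(\mathcal V,\|\cdot\|_F)$. For small $c$, this norm is at most $n^{-\beta/4}$. By (4), we also have $\|\mathcal E\mathbf R\|_{2,\infty}\lesssim\|\mathbf R\|_{2,\infty}$.

Set $\mathbf R'=\mathcal S^{-1}\mathbf R=\sum_{s\ge0}\mathcal E^s\mathbf R$. For $s<\lceil2/\beta\rceil$, iterate the row-norm bound. For the remaining terms, use

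$$
\|\mathcal E^s\mathbf R\|_{2,\infty}\le n^{-s\beta/4}\sqrt n\,\|\mathbf R\|_{2,\infty}.
$$

Summing gives $\|\mathbf R'\|_{2,\infty}\lesssim\|\mathbf R\|_{2,\infty}$. Take $\delta_j=\delta_j(\mathbf R')$. Its entries are $\lesssim n^{-\beta}\|\mathbf R\|_{2,\infty}$, and (5) completes the proof. ∎

For fixed functions $\varphi_P:\mathbb R^2\to[0,1]$, define

$$
\mathbf H_P=\mathbf K_P^{-1}\,\mathbb E_{x\sim\mathcal N(0,\mathbf K_P)}\big[\varphi_P(x)xx^T\big]\,\mathbf K_P^{-1},
\qquad
\mathbf H=\sum_P\mathbf H_P\in\mathbb R^{n\times n}.
$$

**Theorem 4.2.** *Fix $\zeta\ge0$ with $\beta+\zeta<\gamma$. Let $\mathbf A$ be $L$-regular, and suppose that for some $h$:*

- **(H1)** *the smaller eigenvalue of each $2\times2$ block $\mathbf H_P$ is $\gtrsim1$;*
- **(H2)** *$\|\mathbf H\mathbf A-h\mathbf A\|_{2,\infty}\lesssim n^{1-\gamma/2}$;*
- **(H3)** *$h-\lambda_{r+1}(\mathbf H)\gtrsim n$.*

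*Call a set $J$ admissible if it contains every intact candidate with $T_j$ good and satisfies $\sigma_r(\mathbf A_{S_j})^{-2}\lesssim n^\zeta$ for all $j\in J$. Then, w.o.p., for every admissible $J$, all Stage I minimizers have column space $U$ and the method succeeds.*

*Proof.* Recall that $w=N/\binom n2$, which has order $n^{\gamma-1}$. Put

$$
\lambda=wh,\qquad \xi=n^{\gamma/2}+n^{\beta+\zeta/2},\qquad \eta=\min\{\beta,\ \gamma/2,\ \gamma-\beta-\zeta\}>0 .
$$

Note that $\xi\le2n^{\gamma-\eta}$. Let $\chi_j$ indicate that pair $j$ is kept. For $\mathbf Q\succ0$, define

$$
y_j(\mathbf Q)=
\begin{cases}
\chi_j(\mathbf A_{P_j}\mathbf Q\mathbf A_{P_j}^T)^{-1}x_j, & j\text{ a pair candidate},\\[2pt]
\mathbf A_{S_j}(\mathbf A_{S_j}^T\mathbf A_{S_j})^{-1}\mathbf Q^{-1}b_j, & j\in J.
\end{cases}
$$

Collect the retained columns in $\mathbf Y(\mathbf Q)=[\mathbf Y_{\rm int}(\mathbf Q),\mathbf Y_{\rm pair}(\mathbf Q)]$. This matrix is supported on $\Omega'$. Moreover, $\mathbf A\mathbf Q\mathbf A^T\mathbf Y(\mathbf Q)$ agrees with $\mathbf M$ on $\Omega'$, since $\mathbf A^Ty_j(\mathbf Q)=\mathbf Q^{-1}b_j$ for $j\in J$ and the pair constraints hold by definition. Write

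$$
\boldsymbol\Gamma(\mathbf Q)=\mathbf Y_{\rm pair}(\mathbf Q)\mathbf Y_{\rm pair}(\mathbf Q)^T,
\qquad
\mathbf R(\mathbf Q)=\lambda\mathbf A-\mathbf Y(\mathbf Q)\mathbf Y(\mathbf Q)^T\mathbf A .
$$

*Step 1: Estimates near $\mathbf Q=\mathbf I$.* We have $\mathbb E\boldsymbol\Gamma(\mathbf I)=w\mathbf H$. Each pair vector has norm $\lesssim1$ and meets a given row with probability at most $2/n$. Apply Theorem 4.1 to $\boldsymbol\Gamma(\mathbf I)$ and to each row of $\boldsymbol\Gamma(\mathbf I)\mathbf A$. In both cases the deviation from the mean is $\lesssim n^{\gamma/2}$ w.o.p.

For symmetric $\mathbf E$ with $\|\mathbf E\|_F\le1/2$, regularity gives $|y_j(\mathbf I+\mathbf E)-y_j(\mathbf I)|\lesssim\|\mathbf E\|$ for every pair candidate. By (4), the absolute row sums of $\boldsymbol\Gamma(\mathbf I+\mathbf E)-\boldsymbol\Gamma(\mathbf I)$ are $\lesssim n^\gamma\|\mathbf E\|$. For $j\in J$, we have $|y_j(\mathbf I+\mathbf E)|\lesssim n^{\zeta/2}$ and $|\mathbf A^Ty_j(\mathbf I+\mathbf E)|\lesssim1$. Together with (H2), (4) and (5), these bounds give

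$$
\|\boldsymbol\Gamma(\mathbf I+\mathbf E)-w\mathbf H\|+\|\mathbf R(\mathbf I+\mathbf E)\|_{2,\infty}\lesssim\xi+n^\gamma\|\mathbf E\|, \tag{7}
$$

$$
\|\mathbf Y_{\rm int}(\mathbf I+\mathbf E)\|^2\lesssim n^{\beta+\zeta}. \tag{8}
$$

We also need a lower bound on the quadratic form

$$
q(\mathbf E)=\sum_{j\text{ pair}}\big|\mathbf A_{P_j}\mathbf E\mathbf A^Ty_j(\mathbf I)\big|^2 .
$$

By (H1) and (3),

$$
\mathbb Eq(\mathbf E)\gtrsim w\sum_P\|\mathbf A_P\mathbf E\mathbf A_P^T\|_F^2\ge w\|\mathbf A\mathbf E\mathbf A^T\|_F^2\gtrsim N\|\mathbf E\|_F^2 .
$$

The matrix of $q$ is a sum of $N$ independent matrices of norm $\lesssim1$, so its deviation is $\lesssim\sqrt N$. Hence, w.o.p., $q(\mathbf E)\gtrsim N\|\mathbf E\|_F^2$ for all symmetric $\mathbf E$.

*Step 2: Choosing $\mathbf Q$.* Consider

$$
\Phi(\mathbf Q)=\lambda\operatorname{tr}(\mathbf A^T\mathbf A\mathbf Q)+\sum_{j\text{ pair}}\chi_j\,x_j^T(\mathbf A_{P_j}\mathbf Q\mathbf A_{P_j}^T)^{-1}x_j+\sum_{j\in J}b_j^T\mathbf Q^{-1}b_j .
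$$

Its gradient is $\mathbf A^T\mathbf R(\mathbf Q)$. By (7), $\|\nabla\Phi(\mathbf I)\|_F\lesssim n\xi$. Expand each inverse using

$$
(\mathbf V+\mathbf F)^{-1}=\mathbf V^{-1}-\mathbf V^{-1}\mathbf F\mathbf V^{-1}+\mathbf V^{-1}\mathbf F(\mathbf V+\mathbf F)^{-1}\mathbf F\mathbf V^{-1}.
$$

For $\|\mathbf E\|_F\le1/2$, the remainders from $J$ are nonnegative. Those from the pairs total at least $q(\mathbf E)/(3L^2)$, because $\mathbf A_P(\mathbf I+\mathbf E)\mathbf A_P^T\preceq3L^2\mathbf I$. Thus, for a constant $C$,

$$
\Phi(\mathbf I+\mathbf E)-\Phi(\mathbf I)\ge-L^Cn\xi\,\|\mathbf E\|_F+L^{-C}N\|\mathbf E\|_F^2 .
$$

The right side is positive on the sphere of radius $2L^{2C}n\xi/N$, and this radius is below $1/2$ for small $c$. So $\Phi$ has a local minimum $\mathbf Q$ inside that sphere. At this point,

$$
\mathbf A^T\mathbf R(\mathbf Q)=0,\qquad\|\mathbf Q-\mathbf I\|\lesssim\xi n^{-\gamma},\qquad\|\mathbf R(\mathbf Q)\|_{2,\infty}\lesssim\xi. \tag{9}
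$$

*Step 3: Removing the residual.* Apply Lemma 4.2 to $\mathbf R(\mathbf Q)\mathbf Q\in\mathcal V$. The nonzero columns of the resulting $\boldsymbol\Delta$ belong to $J$. Set

$$
\mathbf Y=[\mathbf Y_{\rm int}(\mathbf Q)+\boldsymbol\Delta,\ \mathbf Y_{\rm pair}(\mathbf Q)].
$$

Since $\mathbf A^T\boldsymbol\Delta=0$, the matrix $\mathbf A\mathbf Q\mathbf A^T\mathbf Y$ is still feasible, and

$$
\mathbf Y\mathbf Y^T\mathbf A=\mathbf Y(\mathbf Q)\mathbf Y(\mathbf Q)^T\mathbf A+\sum_j\delta_jb_j^T\mathbf Q^{-1}=\lambda\mathbf A .
$$

By (7)–(9) and Lemma 4.2,

$$
\|\mathbf Y\mathbf Y^T-w\mathbf H\|\lesssim\xi+n^{\beta+\zeta}+n^{-\beta}\xi^2\lesssim n^{\gamma-\eta}.
$$

On the other hand, (H3) gives $\lambda-\lambda_{r+1}(w\mathbf H)\gtrsim n^\gamma$. For small $c$, Weyl's inequality yields $\lambda_{r+1}(\mathbf Y\mathbf Y^T)<\lambda$. By Lemma 4.1, every minimizer $\hat{\mathbf C}$ has its columns in $U$.

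*Step 4: Recovery.* A vector in $U$ is determined by any $r$ of its entries. Column $j\in J$ of $\hat{\mathbf C}$ therefore equals $\mathbf Ab_j$. These $b_j$ span $\mathbb R^r$, since Lemma 4.2 represents every element of $\mathcal V$ as $\sum_{j\in J}\delta_jb_j^T$. Hence $\hat{\mathbf C}$ has column space $U$. In Stage II, each column of $\mathbf M$ is the only vector in $U$ with zero residual. ∎

### 4.2 Proof of Theorem 3.1

Put $\ell=L^{1/3}$, $\theta_i=a_i/|a_i|$ and $\rho_{il}=\langle\theta_i,\theta_l\rangle$. The $\theta_i$ are independent, uniform on the sphere, and independent of the row norms.

*Regularity.* We use the elementary bounds

$$
\Pr(\chi_q^2\le u)\le u^{q/2},\qquad\Pr(1-\rho_{il}^2\le u)\le u^{(r-1)/2}.
$$

The second follows from the $\mathrm{Beta}(\frac{r-1}2,\frac12)$ law of $1-\rho_{il}^2$. Our assumption on $r$ gives $\ell^{-(r-1)/2}\le n^{-3}$. So, with probability $1-O(1/n)$,

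$$
\ell^{-1/2}\le|a_i|\le\ell^2,\qquad1-\rho_{il}^2\ge1/\ell\qquad\text{for all }i\ne l. \tag{10}
$$

In particular, $\sigma_2(\mathbf A_P)^2\ge1/(2\ell^2)\ge L^{-2}$.

If $|S|=r+p$ with $p\ge0$, each diagonal entry of $(\mathbf G_S^T\mathbf G_S)^{-1}$ has the law of $1/\chi^2_{p+1}$. Since $s_i\ge1$,

$$
\Pr\big(\sigma_r(\mathbf A_S)^{-2}>u\big)\le r\,(r/u)^{(p+1)/2}. \tag{11}
$$

Taking $p=0$ and $u=L^2$ shows that the expected fraction of sets that are not good is at most $L^{-1/2}$. By Markov's inequality, $\mathbf A$ is $L$-regular with probability $1-O(L^{-1/2})$.

Next take $p=m$ and $u=r(drL)^{2/(m+1)}$ in (11). With probability at least $1-1/L$, the set of all intact candidates is admissible for $\zeta=2(1+\beta)/(m+1)$. By assumption, $\beta+\zeta<\gamma$.

*Condition (H1).* The minimum in (2) is active only when $|b_j|>L$. Ignoring it changes $\mathbf H$ by $n^{-\omega(1)}$. Standard Gaussians $u,v$ with correlation $\rho$ satisfy

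$$
\mathbb Eu^4v^2=3+12\rho^2,\qquad\mathbb Eu^3v^3=9\rho+6\rho^3 .
$$

On the vectors $(1,\pm1)$, their covariance has eigenvalues $1\pm\rho$. The matrix $\mathbb E[u^2v^2(u,v)^T(u,v)]$ has eigenvalues $3(1\pm\rho)(1\pm2\rho+2\rho^2)$ on the same vectors. For $P=\{i,l\}$ and $\rho=\rho_{il}$, this gives

$$
\frac\tau3\mathbf H_P=
\begin{pmatrix}
\dfrac{|a_l|^2}{1-\rho^2}&|a_i||a_l|f(\rho)\\[8pt]
|a_i||a_l|f(\rho)&\dfrac{|a_i|^2}{1-\rho^2}
\end{pmatrix},
\qquad f(\rho)=2\rho-\frac{\rho}{1-\rho^2}. \tag{12}
$$

For unit rows, its eigenvalues are $(1\pm2\rho+2\rho^2)/(1\pm\rho)\ge1/4$. With (10), this proves (H1).

*Condition (H2).* Put $\mathbf H^\circ=\tau\mathbf H/3$ and $\nu=\|\mathbf A\|_F^2\gtrsim n$. By (12),

$$
H^\circ_{ii}=\sum_{l\ne i}\frac{|a_l|^2}{1-\rho_{il}^2},
\qquad
(\mathbf H^\circ\mathbf A)_i=|a_i|\sum_{l\ne i}|a_l|^2\Big(\frac{\theta_i}{1-\rho_{il}^2}+f(\rho_{il})\theta_l\Big).
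$$

Condition on the row norms and on $\theta_i$. The summands are then independent. The Beta law and rotational symmetry give

$$
\mathbb E\frac1{1-\rho_{il}^2}=1+\frac1{r-3},
$$

$$
\mathbb E\Big[\frac{\theta_i}{1-\rho_{il}^2}+f(\rho_{il})\theta_l\Big]=\mathbb E[1+2\rho_{il}^2]\,\theta_i=\Big(1+\frac2r\Big)\theta_i .
$$

Truncate each summand to the event $1-\rho_{il}^2\ge1/\ell$. Since $\mathbb E(1-\rho_{il}^2)^{-2}=O(1)$, Cauchy–Schwarz shows that these two means change by $O(n^{-3/2})$. Apply Theorem 4.1 and take a union bound over $i$. On the event (10), apart from probability $n^{-\omega(1)}$,

$$
H^\circ_{ii}=\nu\Big(1+\frac1{r-3}\Big)+\tilde O(\sqrt n),
\qquad
(\mathbf H^\circ\mathbf A)_i=\nu\Big(1+\frac2r\Big)a_i+\tilde O(\sqrt n). \tag{13}
$$

As $\gamma\le1$, condition (H2) holds with $h=3\nu(1+2/r)/\tau$.

*Condition (H3).* Expand $f(\rho)=\rho-\sum_{p\ge1}\rho^{2p+1}$. By (10), the terms with $p>L$ contribute $n^{-\omega(1)}$ to each off-diagonal entry of $\mathbf H^\circ$. Each matrix $(|a_i||a_l|\rho_{il}^{2p+1})_{i,l}$ is positive semidefinite by the Schur product theorem, and its diagonal entries are at most $L^2$. Therefore

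$$
\mathbf H^\circ\preceq\operatorname{diag}(\mathbf H^\circ)+\mathbf A\mathbf A^T+(L^3+1)\mathbf I .
$$

Since $\mathbf A\mathbf A^T$ has rank $r$, (13) yields

$$
\frac\tau3\big(h-\lambda_{r+1}(\mathbf H)\big)\ge\nu\Big(\frac2r-\frac1{r-3}\Big)-\tilde O(\sqrt n).
$$

The bracket on the right is at least $1/(2r)$ for $r\ge9$. This proves (H3), and Theorem 4.2, applied conditionally on $\mathbf A$, finishes the proof. ∎

### 4.3 Proof of Theorem 3.2

All estimates below hold w.o.p.

*Accuracy of $\tilde{\mathbf A}$.* We have $\mathbb E\hat{\mathbf K}_s=\mathbf K-\operatorname{diag}\mathbf K$. Theorem 4.1, with $b\lesssim n^{1-\gamma}$ and $v\lesssim n^{2-\gamma}$, gives $\|\hat{\mathbf K}_1-\mathbf K\|\lesssim n^{1-\gamma/2}$. By (3),

$$
\hat{\boldsymbol\Lambda}\succeq\frac n{4L^3}\mathbf I,\qquad\boldsymbol\Psi^T\mathbf K\boldsymbol\Psi=\mathbf I+\tilde O(n^{-\gamma/2}).
$$

The eigenvector equation reads

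$$
\boldsymbol\Psi=\mathbf A(\mathbf A^T\boldsymbol\Psi)\hat{\boldsymbol\Lambda}^{-1}+(\hat{\mathbf K}_1-\mathbf K)\boldsymbol\Psi\hat{\boldsymbol\Lambda}^{-1}.
$$

The first term has rows of length at most $8L^4/n$. The second has Frobenius norm $\lesssim n^{-(1+\gamma)/2}$. Each removed row of $\boldsymbol\Psi$ is at most twice as long as the corresponding row of the second term, so $\|\boldsymbol\Psi-\boldsymbol\Psi'\|_F\lesssim n^{-(1+\gamma)/2}$. All singular values of the square matrix $\mathbf O=\mathbf A^T\boldsymbol\Psi'$ are therefore $1+\tilde O(n^{-\gamma/2})$.

Condition on the first batch. Row $i$ of $\tilde{\mathbf A}$ is a sum of $N$ independent vectors of norm $\lesssim n^{-\gamma}$, each nonzero with probability at most $2/n$. Its mean is $a_i^T\mathbf O+\tilde O(1/n)$. Theorem 4.1 gives

$$
\|\tilde{\mathbf A}-\mathbf A\mathbf O\|_{2,\infty}\lesssim n^{-\gamma/2}. \tag{14}
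$$

Thus the singular values of $\tilde{\mathbf A}_{S_j}$ and $\mathbf A_{S_j}$ differ by $\lesssim n^{-\gamma/2}$. The set $J$ chosen by the rule is consequently admissible with $m=1$ and $\zeta=0$.

The matrix $\tilde{\mathbf A}^T\tilde{\mathbf A}/n$ is within $\tilde O(n^{-\gamma/2})$ of $(\mathbf A\mathbf O)^T\mathbf A\mathbf O/n$, whose inverse has norm $\lesssim1$. Combining this with (14) gives

$$
|\tilde K_{il}-K_{il}|+n|\tilde\Pi_{il}-\Pi_{il}|\lesssim n^{-\gamma/2}\qquad\text{for all }i,l. \tag{15}
$$

*Conditions (H1)–(H3).* Condition on both batches, which fixes the $\varphi_P$. By (3), $n|\Pi_{il}|\le2L^5$. Regularity and (15) give

$$
\tfrac12\mathbf I\preceq\tilde{\mathbf H}_P\preceq\tfrac32\mathbf I,\qquad\frac1{2L^2}\mathbf I\preceq\tilde{\mathbf K}_P\preceq3L^2\mathbf I .
$$

Hence $\tilde{\mathbf K}_P/(20L^4)\preceq\boldsymbol\Sigma_P\preceq\tilde{\mathbf K}_P$. The density ratio in the rule is at most $20L^4$, so $0\le\varphi_P\le1$. By construction,

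$$
\mathbb E_{x\sim\mathcal N(0,\tilde{\mathbf K}_P)}\big[\varphi_P(x)xx^T\big]=\frac{\tilde{\mathbf K}_P\tilde{\mathbf H}_P\tilde{\mathbf K}_P}{100L^6}.
$$

Along the segment from $\tilde{\mathbf K}_P$ to $\mathbf K_P$, the logarithmic derivative of the Gaussian density has absolute value $\lesssim n^{-\gamma/2}(1+|x|^2)$. Replacing the covariance by $\mathbf K_P$ therefore changes this expectation by $\tilde O(n^{-\gamma/2})$. Using (15) again,

$$
100L^6\,\mathbf H_P=\begin{pmatrix}1&tn\Pi_{il}\\ tn\Pi_{il}&1\end{pmatrix}+\tilde O(n^{-\gamma/2}).
$$

This proves (H1). Summing over pairs gives

$$
100L^6\,\mathbf H=(n-1)\mathbf I+tn\boldsymbol\Pi+\mathbf F,
$$

where $\mathbf F$ is symmetric with absolute row sums $\lesssim n^{1-\gamma/2}$. Conditions (H2) and (H3) follow with $h=(n-1+tn)/(100L^6)$. Now apply Theorem 4.2. ∎

### 4.4 Proof of Theorem 3.3

Here $c_1>0$ depends only on $\varepsilon$, and $r$ is large in terms of $\varepsilon$. Put $\delta=\varepsilon/1000$ and $k=\lfloor(2-\varepsilon)r\rfloor$.

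For a nonzero $v\in\mathbb R^r$, call $S\subset[n]$ *$(v,\alpha)$-efficient* if some unit vector $y$ supported on $S$ satisfies

$$
|\mathbf A^Ty|^2\ge(1-\varepsilon/2)r,\qquad\operatorname{dist}(\mathbf A^Ty,\mathbb Rv)\le\alpha|\mathbf A^Ty| .
$$

**Lemma 4.3.** *For fixed $v$ and $S$ with $|S|\le k$, the probability that $\|\mathbf A_S\|>3\sqrt r$ or that $S$ is $(v,2\delta)$-efficient is at most $e^{-c_1r}$.*

*Proof.* Enlarge $S$ to size $k$, and rotate so that $v$ is parallel to $e_1$. Write $\mathbf A_S=[g,\mathbf G']$, and let $g^\perp$ be the component of $g$ orthogonal to the columns of $\mathbf G'$. Then $|g^\perp|^2\sim\chi^2_{k-r+1}$.

For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ [23]. So, with probability at least $1-e^{-c_1r}$,

$$
\|\mathbf A_S\|\le3\sqrt r,\qquad\sigma_{r-1}(\mathbf G')\ge\sqrt r/6,\qquad|g^\perp|^2\le(1-3\varepsilon/4)r .
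$$

On this event, a vector $y$ witnessing efficiency would satisfy $|\mathbf G'^Ty|\le6\delta\sqrt r$. Its projection onto the column space of $\mathbf G'$ would have length at most $36\delta$. It would follow that

$$
|\mathbf A^Ty|\le|g^Ty|+|\mathbf G'^Ty|\le\big(\sqrt{1-3\varepsilon/4}+114\delta\big)\sqrt r<\sqrt{(1-\varepsilon/2)r},
$$

a contradiction. ∎

**Lemma 4.4.** *With probability at least $1-e^{-c_1r/4}$, every $\mathbf F\in\mathbb R^{r\times r}$ admits a set $V\subset[n]$ such that $\|\mathbf A_V\|_F\le3r^2$ and no set $\Omega_j\setminus V$ with $\mathbf Fb_j\ne0$ is $(\mathbf Fb_j,\delta)$-efficient.*

*Proof.* Fix columns $j_1,\dots,j_{r^2}$, and let $S'_s=\Omega_{j_s}\setminus\bigcup_{s'<s}\Omega_{j_{s'}}$. These sets are disjoint, so the matrices $\mathbf A_{S'_s}$ are independent.

Put $p=\lceil\sqrt r/\delta\rceil$. Classify the matrices $\mathbf F$ by the signs of the linear forms

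$$
(\mathbf Fb_{j_s})_u-\alpha(\mathbf Fb_{j_s})_{u'},\qquad s\le r^2,\quad u,u'\in[r],\quad\alpha\in\{0,\pm1/p,\dots,\pm1\}.
$$

There are at most $r^5$ forms in $r^2$ variables, hence at most $(2r^5+1)^{r^2}\le r^{6r^2}$ classes. For each nonzero $\mathbf Fb_{j_s}$, the class determines a coordinate of largest magnitude and the ratios of all coordinates to it within $1/p$. It therefore determines the line $\mathbb R\mathbf Fb_{j_s}$ up to an angle of sine at most $\delta$.

Fix a representative of each class. Efficiency with parameter $\delta$ for $\mathbf F$ implies efficiency with parameter $2\delta$ for its representative. By Lemma 4.3, the probability that some sequence and some $\mathbf F$ make every $S'_s$ $(\mathbf Fb_{j_s},\delta)$-efficient is at most

$$
n_2^{r^2}\,r^{6r^2}\,e^{-c_1r^3}\le e^{-c_1r^3/3},
$$

provided that $c$ is small enough, with $c\le c_1/2$. Also, $\|\mathbf A_{\Omega_j}\|\le3\sqrt r$ for every $j$, except with probability $e^{-c_1r/2}$.

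Exclude these two events. Given $\mathbf F$, start with $V=\varnothing$. While some $\Omega_j\setminus V$ is $(\mathbf Fb_j,\delta)$-efficient, add $\Omega_j$ to $V$. The process stops after fewer than $r^2$ steps, and each step adds at most $9r^2$ to $\|\mathbf A_V\|_F^2$. ∎

*Proof of Theorem 3.3.* Work on the event of Lemma 4.4 and on the event $\|\mathbf A\|_F^2\ge(1-\varepsilon/4)nr$. Their intersection has the required probability for small $c$.

Suppose that $\mathbf M\mathbf D$ has rank $r$ and is a minimizer. Then the nuclear norm has a subgradient $\mathbf Y$ at $\mathbf M\mathbf D$ that is supported on $\Omega$. If $\mathbf M\mathbf D=\mathbf U_0\boldsymbol\Sigma_0\mathbf V_0^T$ is a compact SVD, then $\|\mathbf Y\|\le1$ and $\mathbf U_0^T\mathbf Y=\mathbf V_0^T$. The columns of $\mathbf U_0$ span $U$, and the rows of $\mathbf V_0^T$ span the row space of $\mathbf B\mathbf D$. Hence

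$$
\|\mathbf Y\|_F^2\le n,\qquad\|\mathbf A^T\mathbf Y\|_F=\|\mathbf A\|_F,\qquad\mathbf A^T\mathbf Y=\mathbf F\mathbf B\mathbf D
$$

for some $\mathbf F\in\mathbb R^{r\times r}$.

Take $V$ from Lemma 4.4, and obtain $\mathbf Y'$ by zeroing the rows of $\mathbf Y$ in $V$. Put $u_j=\mathbf A^T(y_j-y'_j)$. Since $\|\mathbf Y\|\le1$,

$$
\sum_j|u_j|^2\le\|\mathbf A_V\|_F^2\le9r^4 .
$$

The vector $\mathbf A^Ty'_j$ lies within $|u_j|$ of $\mathbb R\mathbf Fb_j$, and $y'_j$ is supported on $\Omega_j\setminus V$. By the choice of $V$, each $j$ satisfies

$$
|\mathbf A^Ty'_j|\le|u_j|/\delta\qquad\text{or}\qquad|\mathbf A^Ty'_j|^2\le(1-\varepsilon/2)\,r\,|y'_j|^2 .
$$

When $\mathbf Fb_j=0$, the first alternative holds automatically. Summing over $j$ gives

$$
\sqrt{(1-\varepsilon/4)nr}\le\|\mathbf A^T\mathbf Y\|_F\le\sqrt{(1-\varepsilon/2)nr+9r^4/\delta^2}+3r^2 .
$$

Since $r^4\le c^3nr$, this is impossible for small $c$. ∎

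## 5 Conclusion

The two-stage structure of CSNN can lower the number of observations needed per column, in addition to the computational cost. Selecting whole columns leaves the nuclear norm subject to a barrier of $2r$ entries per column. Deleting entries within columns removes that barrier, because Stage I may then return an incorrect matrix with the correct column space.

The results are asymptotic and concern noiseless data with Gaussian column coefficients. We have not optimized the exponent $c$ or the minimum rank, and we have not run numerical experiments. It remains open whether a rule that examines one column at a time can reach $r+1$, and how much deletion can gain when $n_2$ is proportional to $n$.
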